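# One-bit distributed tracking without excitation conditions: a sharp oracle inequality for bounded exogenous regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a sensor network with a fixed bit budget can follow the centralized Kalman filter. An $m$-dimensional parameter performs a Gaussian random walk with known step size $\gamma$ and known initial value. Each of $n$ sensors observes it in unit Gaussian noise through private regressors, and each link of a strongly connected digraph carries one bit every $\tau$ steps. We construct an algorithm whose cumulative mean-square error, at every sensor and over every horizon, is at most $1+C\gamma\tau$ times that of the centralized filter, where $C$ depends only on $n$ and $m$. The regressors must have norm at most one and be independent of the noise and the drift. They are otherwise arbitrary, and no excitation condition is imposed. For $\gamma\le1$, a matching lower bound shows that the best worst-case factor is $1+\Theta(\gamma\tau)$. In this model, bounded time-averaged error is therefore attainable at an arbitrarily small positive bit rate exactly when it is attainable with all the data in one place.

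## 1 Introduction

Sensor networks often have to follow a drifting parameter that no sensor can identify alone. With Gaussian drift and noise, and all measurements in one place, the Kalman filter is the best tracker whatever the regressors are. In a network, each regressor is known only to its own sensor and each link carries finitely many bits. The basic question is how much accuracy these two restrictions must cost.

The stability theory of distributed adaptive filters rests on excitation conditions. Guo [2] introduced a conditional excitation condition for a single sensor, and Xie and Guo [3] developed a cooperative version for consensus least mean squares (LMS) filters with exact messages. Compressed messages were studied for independent data in [4]. Gan, Chen and Wang [1], whose paper is our starting point, proved that a differentially compressed LMS filter is stable under cooperative excitation. Their error bound has order $(\mu+\gamma^2/\mu)/\beta$, where $\mu$ is the adaptation gain and $\beta$ the excitation level. It says nothing when excitation fails, and it does not compare the algorithm with the best possible tracker. The compressors in their examples also send real numbers that the analysis treats as exact.

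Other work compares with optimal estimators directly. Real-valued messages can reproduce the centralized estimate [5]. Quantized-innovation filters [6, 7] use a shared observation model and a Gaussian approximation of the posterior. Data-rate and rate–distortion limits are known for fixed, known models [8–10]. In particular, a directly observed Wiener process can be tracked with error inversely proportional to the bit rate [9]. Liu et al. [11] attain the unquantized Cramér–Rao bound with one-bit messages, for a constant parameter and one data source.

To our knowledge, none of these results bounds the loss of a finite-rate network uniformly over the regressors. Without excitation, the error covariance can be arbitrarily large and ill-conditioned, and errors are not forgotten at any fixed speed. All the information about a weak direction may also lie in a tiny difference between the regressors of two sensors. One might expect the necessary bit rate to grow as excitation weakens.

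We show that it does not. For Gaussian drift and noise and bounded exogenous regressors, we prove the following.

1. A single algorithm, sending one bit per link every $\tau$ steps, has cumulative error within a factor $1+C\gamma\tau$ of the centralized Kalman filter for every regressor sequence (Theorem 1).
2. For $\gamma\le1$ the order $\gamma\tau$ is optimal, whether it is small or large. This holds even against event-triggered protocols that know all the regressors, when timing information counts toward the rate (Theorem 2).
3. One information condition, which involves neither the graph nor the bit rate, is necessary and sufficient for bounded time-averaged error (Corollary 1).

The proof has three main ideas. Messages are rounded in coordinates where the rounding error acts as a small change of the drift, so no condition number appears. Long messages are charged to drops of the covariance, which must first build up at a cost that the centralized filter also pays. A square-root law for the Riccati equation then handles low bit rates. Our setting is narrower than that of [1] in other respects, since [1] allows non-Gaussian noise and unbounded, feedback-dependent regressors.

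Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the lemmas and main results, and Section 5 proves the theorems. Section 6 gives two examples and Section 7 concludes.

## 2 Problem formulation

### 2.1 Basic notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and order symmetric matrices in the semidefinite sense. The letters $C$ and $c$ denote positive constants that depend only on $n$ and $m$ unless stated otherwise. Their values may change from line to line.

### 2.2 Communication topology

The sensors $1,\dots,n$, with $n\ge2$, are the vertices of a directed graph. Fix an integer $\tau\ge1$. At each time $k\in\{0,\tau,2\tau,\dots\}$, each edge carries one bit.

A *protocol* specifies these bits and the estimates $\hat\xi_{k,i}$. What sensor $i$ sends or outputs at time $k$ may depend only on its own data from times before $k$, the bits sent to it before $k$, and private random numbers. Local memory and arithmetic are unrestricted.

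**Assumption 1.** The graph is strongly connected.

### 2.3 Observation model

Sensor $i$ collects the pairs $(x_{k,i},y_{k,i})\in\mathbb R^m\times\mathbb R$, where

$$y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_{k+1}=\xi_k+\gamma\omega_{k+1},\qquad \xi_0=0. \tag{1}$$

**Assumption 2.** The variables $d_{k,i}\sim N(0,1)$ and $\omega_k\sim N(0,I)$ are mutually independent, and $\gamma>0$ is known.

**Assumption 3.** We have $\|x_{k,i}\|\le1$, and the family $\{x_{k,i}\}$ is independent of $\{d_{k,i},\omega_k\}$ and of the protocol's random numbers.

The joint law of the regressors is arbitrary and unknown. A regressor bound $X$ and noise variance $\sigma^2$ reduce to this case with $\gamma$ replaced by $\gamma X/\sigma$. An uncertain initial value can be modeled by an initial period of zero regressors. In all lemmas and proofs we condition on the regressors and treat them as deterministic.

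Put $F_k=\sum_ix_{k,i}x_{k,i}^\top$. The centralized Kalman filter starts from $\xi^c_0=0$, $P_0=0$ and satisfies

$$P_k^+=(I+P_kF_k)^{-1}P_k,\qquad P_{k+1}=P_k^++\gamma^2I,$$

$$\xi^c_{k+1}=\xi^c_k+P_k^+\sum_ix_{k,i}(y_{k,i}-x_{k,i}^\top\xi_k^c). \tag{2}$$

The vector $\xi_k^c$ is the conditional mean of $\xi_k$ given all earlier data, and it is a martingale in $k$. Hence every protocol satisfies

$$\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2=\operatorname{tr}P_k+\mathbb E\|\hat\xi_{k,i}-\xi^c_k\|^2. \tag{3}$$

We call the last term the *excess*. Our goal is to make its sum over time small relative to $\sum_k\operatorname{tr}P_k$, uniformly over the regressors.

## 3 One-bit distributed Kalman algorithm

### 3.1 Compression operators

**Randomized rounding.** The operator $\mathcal Q_h$ moves each coordinate of a vector, independently and without bias, to one of the two neighboring multiples of $h$, as in [12]. Its error has covariance at most $h^2I/4$. Hoeffding's lemma gives

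$$\mathbb E\exp\{a^\top(\mathcal Q_h(u)-u)\}\le\exp(h^2\|a\|^2/8). \tag{4}$$

**Delta modulation.** A scalar sequence $w_t$ is followed with one bit per sample by

$$\phi_0=0,\qquad \phi_{t+1}=\phi_t+\Delta\operatorname{sgn}(w_t-\phi_t), \tag{5}$$

where $\Delta>0$ and $\operatorname{sgn}0=1$. See [13] for its classical stability theory.

### 3.2 Algorithm design

Let $\varepsilon=\gamma\tau$, and let $\varepsilon_0=\varepsilon_0(n,m)$ be a sufficiently small constant. Suppose first that $\varepsilon\le\varepsilon_0$, and set

$$s=(2m+1)n^2\tau,\quad L=\lceil\varepsilon^{-1/4}\rceil,\quad B=2Ls,\quad q=\gamma^2B,\quad \delta=\gamma B.$$

Then

$$\gamma s\le C\varepsilon,\qquad \varepsilon\le\delta\le C\varepsilon L\le C\varepsilon^{3/4},\qquad qB=\delta^2. \tag{6}$$

Time is divided into *slots* of $s$ steps, *frames* of $L$ slots, and *blocks* of two frames. Block $j$ is $I_j=[jB,(j+1)B)$.

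A bit held by one sensor reaches all the others in $n-1$ transmissions: the others start from 0, and everyone repeatedly forwards the logical OR of what it has seen. Thus in each slot every sensor can broadcast $2m+1$ bits chosen at the start of the slot. One of them serves Step 2 below, and the other $2m$ serve Step 3.

**Algorithm 1.** Start from $z_1=0$ and $\Pi_1=qI$, and write $p_j=\operatorname{tr}\Pi_j$.

*Step 1: Block update.* For $j\ge1$, sensor $i$ forms

$$S_{j,i}=\sum_{k\in I_j}x_{k,i}x_{k,i}^\top,\qquad g_{j,i}=\sum_{k\in I_j}x_{k,i}(y_{k,i}-x_{k,i}^\top z_j).$$

It rounds the entries of $H_{j,i}=\Pi_jS_{j,i}\Pi_j$ to the nearest multiples of $\varepsilon q/(mn)$, breaking ties upward. It applies $\mathcal Q_h$ with $h=\sqrt{\varepsilon q/n}$ to $\Pi_jg_{j,i}$.

Let $\hat H_j$ be $\varepsilon qI/2$ plus the sum of the rounded matrices, and let $\hat u_j$ be the sum of the rounded vectors. Once these are received, all sensors compute

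$$K_j=\Pi_j(\Pi_j+\hat H_j)^{-1}\Pi_j,\qquad z_{j+1}=z_j+K_j\Pi_j^{-1}\hat u_j,\qquad \Pi_{j+1}=K_j+qI. \tag{7}$$

*Step 2: Transmission.* Step 1 gives each sensor $m^2+m$ integers, which it relabels as nonnegative integers in the order $0,1,-1,2,-2,\dots$. Their transmission starts as soon as block $j$ has ended and $(z_j,\Pi_j)$ is known.

In each frame, a sensor sends the next $\lfloor(L-1)/(m^2+m)\rfloor$ binary digits of each integer, least significant first. It also sends a flag saying whether nonzero digits remain. Transmission ends with the first frame in which no flag is raised.

Call $j$ *punctual* if $(z_j,\Pi_j)$ is known at time $(j+1)B$.

*Step 3: Fast correction.* If $j$ is punctual and $p_j\le\gamma L$, then *stream $j$* runs during blocks $j+1$ and $j+2$. At the start of each slot, sensor $i$ samples

$$w_{k,i}=\Pi_j\sum_{l=(j+1)B}^{k-1}x_{l,i}(y_{l,i}-x_{l,i}^\top z_j) \tag{8}$$

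and applies (5) to each coordinate, with $\Delta=\sqrt{\varepsilon p_j}$. The value of the stream during its slot $t$ is the sum over sensors of the vectors $\phi_t$. A stream that does not run has value zero. At most two streams run at once.

*Step 4: Output.* In blocks 0, 1 and 2, output 0. In block $J\ge3$, if $J-2$ and $J-1$ are punctual, output $z_{J-1}$ plus the current value of stream $J-2$. Otherwise call block $J$ *late*, and output the newest $z_j$ known at time $JB$.

If $\varepsilon>\varepsilon_0$, put $\sigma=\varepsilon/\varepsilon_0$. Each sensor adds independent $N(0,\sigma^2-1)$ noise to each observation and divides by $\sigma$. This gives model (1) for $\xi_k/\sigma$, with step size $\gamma/\sigma=\varepsilon_0/\tau$. The sensors run Steps 1–4 on that model and multiply the output by $\sigma$.

The algorithm needs only $n$, $m$, $\gamma$, $\tau$ and the sensor labels.

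### 3.3 Recursive tracking error

In this subsection and in Lemmas 2–4, assume $\varepsilon\le\varepsilon_0$. The matrices $\Pi_j$ are deterministic, and the values $z_j$ do not depend on when they are delivered.

Let $S_j=\sum_iS_{j,i}$ and $g_j=\sum_ig_{j,i}$. By construction,

$$\hat H_j=\Pi_jS_j\Pi_j+E_j,\qquad 0\le E_j\le\varepsilon qI,\qquad \hat u_j=\Pi_jg_j+r_j,$$

where $r_j$ is the total randomized rounding error. Define

$$\tilde\Pi_j=\Pi_j(\Pi_j+E_j)^{-1}\Pi_j=\Pi_j-E_j+E_j(\Pi_j+E_j)^{-1}E_j .$$

Then $\Pi_j-E_j\le\tilde\Pi_j\le\Pi_j$. Put $K_0=0$ and $Q_j=\tilde\Pi_j-K_{j-1}$. Equation (7) gives

$$K_j^{-1}=\tilde\Pi_j^{-1}+S_j,\qquad \tilde\Pi_j=K_{j-1}+Q_j,\qquad(1-\varepsilon)qI\le Q_j\le qI. \tag{9}$$

So the rounded recursion is an exact Riccati recursion with a slightly changed drift covariance, however ill-conditioned $\Pi_j$ is.

Put $\theta_j=\xi_{jB}$ and $W_j=\theta_j-\theta_{j-1}$. For $k\in I_j$, write

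$$y_{k,i}=x_{k,i}^\top\theta_j+D_{k,i},\qquad D_{k,i}=d_{k,i}+x_{k,i}^\top(\xi_k-\theta_j).$$

The observations and the $\theta_j$ are linear functions of $U=(W,D)$. Let $\mathbb E_0$ denote expectation under the *reference law*, in which the $W_j\sim N(0,Q_j)$ and $D_{k,i}\sim N(0,1)$ are all independent.

Let $\bar z_j$ follow the recursion for $z_j$ with every $r_j$ set to zero. By (9), under the reference law $\bar z_j$ is the Kalman predictor of $\theta_j$ from the data before time $jB$. Its error $\bar e_j(U)=\theta_j-\bar z_j$ has reference covariance $\tilde\Pi_j$.

Define

$$\tilde r_j=\tilde\Pi_j\Pi_j^{-1}r_j,\qquad e_j=\theta_j-z_j-\tilde r_j,\qquad \nu_{j,i}=\sum_{k\in I_j}x_{k,i}D_{k,i}.$$

Since $I-K_jS_j=K_j\tilde\Pi_j^{-1}$, we obtain $e_1=W_1-\tilde r_1$ and

$$e_{j+1}=(I-K_jS_j)e_j-K_j\sum_i\nu_{j,i}+W_{j+1}-\tilde r_{j+1}.$$

Thus vector rounding also acts as a change of the drift:

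$$e_j=\bar e_j(U'),\qquad U'=(W-\tilde r,D). \tag{10}$$

Because $\Pi_j\ge qI$, the matrix $\tilde\Pi_j\Pi_j^{-1}=I-E_j(\Pi_j+E_j)^{-1}$ has norm at most 2. By (4), conditionally on $U$ and the earlier roundings, $\tilde r_j$ is centered and

$$\operatorname{Cov}\tilde r_j\le2\varepsilon Q_j,\qquad \mathbb E\exp(a^\top\tilde r_j)\le\exp(\varepsilon a^\top Q_ja),\qquad\|\tilde r_j\|\le C\sqrt q. \tag{11}$$

Finally, measure the covariance drops by

$$\alpha_j=\operatorname{tr}(\Pi_j-K_j)/q\ge0,\qquad A_j=\alpha_j+\alpha_{j+1}+\alpha_{j+2}.$$

Then

$$p_{j+1}=p_j-q\alpha_j+mq,\qquad p_j\ge mq,\qquad p_{j+l}\le(1+l)p_j. \tag{12}$$

## 4 Tracking analysis of the algorithm

We begin with five lemmas.

**Lemma 1.** In (5), let $w_t=M_t+b_t$ with $M_0=0$. Suppose that $M_{t+1}-M_t\sim N(0,V_t)$ is independent of $(M_u,b_u)_{u\le t}$. Then, for every $T$,

$$\sum_{t<T}\mathbb E(M_t-\phi_t)^2\le C\sum_{t<T}\big(\Delta^2+\mathbb Eb_t^2+V_t^2/\Delta^2\big).$$

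*Proof.* By scaling, take $\Delta=1$. Put $X_t=M_t-\phi_t$. We use

$$|x+y|^3\le|x|^3+3x|x|y+3|x|y^2+|y|^3,\qquad x\operatorname{sgn}(x+b)\ge|x|-2|b|.$$

They give

$$\begin{aligned}\mathbb E|X_{t+1}|^3-\mathbb E|X_t|^3&\le\mathbb E\big[-3X_t^2+6|X_tb_t|+3|X_t|(1+V_t)\big]+C(1+V_t^{3/2})\\&\le-\mathbb EX_t^2+C(1+\mathbb Eb_t^2+V_t^2).\end{aligned}$$

Sum over $t$ and use $X_0=0$. ∎

**Lemma 2.** For scalar linear functions $Y,Z$ of finitely many coordinates of $U$,

$$|\mathbb EYZ-\mathbb E_0YZ|\le C\delta(\mathbb E_0Y^2\,\mathbb E_0Z^2)^{1/2}, \tag{13}$$

$$\mathbb E\exp Y(U')\le\exp(\mathbb E_0Y^2). \tag{14}$$

In particular, $\mathbb EY(U')^4\le C(\mathbb E_0Y^2)^2$.

*Proof.* The groups $(W_{j+1},\{D_{k,i}:k\in I_j\})$ are independent under both laws. Within one group, write

$$Y=a^\top W_{j+1}+\sum_{k,i} b_{k,i}d_{k,i}+R,\qquad R=\sum_{k,i} b_{k,i}x_{k,i}^\top(\xi_k-\theta_j).$$

The term $R$ is independent of the $d_{k,i}$, and $\mathbb ER^2\le nBq\|b\|^2=n\delta^2\|b\|^2$. Hence $\mathbb EY^2$ is within a factor $1\pm C\delta$ of $q\|a\|^2+\|b\|^2$. By (9) and $\varepsilon\le\delta$, so is $\mathbb E_0Y^2$. Summing over groups proves (13) for $Y=Z$. The general case follows because $\mathbb EYZ-\mathbb E_0YZ$ is a symmetric bilinear form.

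For (14), condition on $U$ and apply (11) block by block. This gives $\mathbb E\exp Y(U')\le\exp(\varepsilon\mathbb E_0Y^2+\mathbb EY^2/2)$. Now use (13). ∎

The next proof uses the classical fact that a small error in an assumed covariance causes only a second-order loss in linear prediction [14].

**Lemma 3.** For $j\ge1$ and $(j+1)B\le k\le(j+3)B$,

$$(1-C\delta)\Pi_j\le P_{jB}\le(1+C\delta)\Pi_j, \tag{15}$$

$$\mathbb E\|z_j-\xi^c_{jB}\|^2\le C\varepsilon p_j, \tag{16}$$

$$\mathbb E\|\xi^c_k-\xi^c_{(j+1)B}\|^2\le C(\varepsilon p_j+qA_j). \tag{17}$$

*Proof.* The matrices $P_{jB}$ and $\tilde\Pi_j$ are the least error covariances over the same linear predictors, under the two laws. So (13) and $(1-\varepsilon)\Pi_j\le\tilde\Pi_j\le\Pi_j$ give (15).

Let $Y=a^\top(\xi^c_{jB}-\bar z_j)$ and $Z=a^\top\bar e_j$. Since $Y$ is linear in the data before $jB$, orthogonality gives $\mathbb EYZ=\mathbb EY^2$ and $\mathbb E_0YZ=0$. By (13), $\mathbb EY^2\le C\delta^2a^\top\Pi_ja$. Therefore

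$$\mathbb E\|\xi^c_{jB}-\bar z_j\|^2\le C\delta^2p_j\le C\varepsilon p_j. \tag{18}$$

By (10), $z_j-\bar z_j=\bar e_j(\tilde r,0)-\tilde r_j$. The $\tilde r_l$ are uncorrelated, with covariances at most $2\varepsilon Q_l$. So each of these two terms has second moment at most $2\varepsilon p_j$, and (16) follows.

Under the reference law, the increments of $\bar z$ are independent, with covariances $\tilde\Pi_l-K_l\le\Pi_l-K_l$. By (13), $\mathbb E\|\bar z_{j+3}-\bar z_{j+1}\|^2\le CqA_j$. Together with (18) and (12), this proves (17) for $k=(j+3)B$. The other values of $k$ follow because $\xi^c$ is a martingale. ∎

**Lemma 4.** For every $J\ge1$,

$$\sum_{j=1}^Jp_jA_j\le29m\sum_{j=1}^Jp_j,\qquad B\sum_{j=1}^Jp_j\le16\sum_{k=1}^{JB}\operatorname{tr}P_k.$$

*Proof.* By (12), $p_{j+3}=p_j+3mq-qA_j\ge0$. Hence

$$p_{j+3}^2\le(p_j+3mq)^2-qp_jA_j\le p_j^2+15mqp_j-qp_jA_j.$$

Summing and using $p_1^2+p_2^2+p_3^2\le14mqp_1$ gives the first claim.

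For $jB-B/4\le k\le jB$, (2) and (15) give $\operatorname{tr}P_k\ge\operatorname{tr}P_{jB}-mq/4\ge p_j/4$. This gives the second. ∎

Multiplying the noise variance by $\sigma^2\ge1$ multiplies $P_k$ by at most $\sigma^2$. For cumulative errors, the factor is at most $\sigma$.

**Lemma 5 (square-root law).** Let $P_k(\sigma)$ be the Kalman covariance when the noise variance is $\sigma^2\ge1$. For all regressors, all $\gamma>0$ and all $N$,

$$\sum_{k=1}^N\operatorname{tr}P_k(\sigma)\le\sigma\sum_{k=1}^N\operatorname{tr}P_k.$$

*Proof.* Put $g=\gamma^2$, and let $P(t)=P_k^+(\sigma)+g(t-k)I$ for $k\le t<k+1$. The function

$$G(g,\sigma^2)=\int_0^N\operatorname{tr}P(t)\,dt=\sum_{k=1}^N\big(\operatorname{tr}P_k(\sigma)-mg/2\big)$$

is homogeneous of degree one in $(g,\sigma^2)$.

Let $R=g\,\partial_gP$. Between integers, $\dot P=\dot R=gI$. A measurement update adds to $P^{-1}$ a matrix that does not depend on $g$, so it leaves $P^{-1}RP^{-1}$ unchanged. Hence $R>0$ for $t>0$, and $V=PR^{-1}P$ is continuous. Also $V=gtI$ for $0<t<1$.

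Between integers, $\dot V=g(P^{-1}V+VP^{-1}-VP^{-2}V)$. Therefore

$$\frac d{dt}\operatorname{tr}V^2=2g\operatorname{tr}(2V^2P^{-1}-V^3P^{-2}),\qquad \operatorname{tr}(2R-P)=\operatorname{tr}(2P^2V^{-1}-P).$$

For positive scalars $p,v$, the numbers $2p-v$ and $p/v-v^2/(8p^2)$ have the same sign. Their product is nonnegative, which says that

$$2p^2/v-p\ge\tfrac18(2v^2/p-v^3/p^2).$$

Apply this to every pair consisting of an eigenvalue of $P$ and an eigenvalue of $V$. Weight each pair by the squared inner product of the corresponding unit eigenvectors, and sum. The result is

$$\operatorname{tr}(2R-P)\ge\frac1{16g}\frac d{dt}\operatorname{tr}V^2.$$

Integration gives $2g\,\partial_gG\ge G$. By homogeneity, $\sigma^2\,\partial G/\partial(\sigma^2)\le G/2$, so $G(g,\sigma^2)\le\sigma G(g,1)$. Adding the inequality $Nmg/2\le\sigma Nmg/2$ completes the proof. ∎

We can now state the main result.

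**Theorem 1.** Under Assumptions 1–3, for every $\gamma>0$, every integer $\tau\ge1$, every sensor $i$ and every $N\ge1$, Algorithm 1 satisfies

$$\sum_{k=1}^N\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2\le(1+C\gamma\tau)\sum_{k=1}^N\mathbb E\operatorname{tr}P_k, \tag{19}$$

where $C$ depends only on $n$ and $m$.

The proof is in Subsection 5.1.

The converse holds for a larger class of protocols. An *entropy-limited protocol* may know all the regressors and may send symbols from a countable alphabet at every step, with silence counted as a symbol. Given all the protocol's random numbers, the symbols received by any one sensor before time $N$ must have entropy at most $n(N/\tau+1)$ bits, for every $N$. Every protocol of Subsection 2.2 is entropy-limited.

**Theorem 2.** Suppose Assumption 2 holds and $\gamma\le1$.

(a) Let $\kappa>0$, and let the regressors be deterministic with $\|x_{k,i}\|\le1$ and $\operatorname{tr}P_k\le\kappa\gamma$ for all $k$. There is $c_\kappa>0$, depending only on $n,m,\kappa$, such that every entropy-limited protocol satisfies

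$$\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\sum_{i=1}^n\big(\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2-\operatorname{tr}P_k\big)\ge c_\kappa\min\{\gamma^2\tau,\gamma\}.$$

(b) There is a periodic regressor sequence with $\|x_{k,i}\|\le1$ on which every entropy-limited protocol satisfies

$$\liminf_{N\to\infty}\max_i\frac{\sum_{k=1}^N\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2}{\sum_{k=1}^N\operatorname{tr}P_k}\ge1+c\gamma\tau.$$

The proof is in Subsection 5.2. For $\gamma\le1$, the best possible factor in (19) is thus $1+\Theta(\gamma\tau)$ on every strongly connected graph.

**Remark 1.** Part (a) applies to every deterministic sequence with $\|x_{k,i}\|\le1$ and $\sum_{l=k}^{k+h-1}F_l\ge\beta I$ for all $k$. Indeed, least squares over the last $T=h\lceil1/\gamma\rceil$ steps has error covariance at most $(1+n\gamma^2T^2)\gamma I/\beta$, and $P_k\le\gamma^2TI$ for $k<T$. For each such sequence, the long-run error ratio can tend to one at all sensors if and only if $\gamma\tau\to0$.

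To state the stability criterion, define

$$\lambda_k=\min\Big\{\sum_{l=0}^{k-1}\big(\|v_{l+1}-v_l\|^2+v_l^\top F_lv_l\big):\ v_0=0,\ \|v_k\|=1\Big\}.$$

This measures the network's joint information about slowly moving directions.

**Corollary 1.** Under Assumptions 1–3, for any $\gamma>0$ and $\tau\ge1$, the following are equivalent.

1. Some causal estimator with access to all the data has bounded time-averaged mean-square error.
2. Algorithm 1 has bounded time-averaged mean-square error at every sensor.
3. $\sup_NN^{-1}\sum_{k=1}^N\mathbb E\lambda_k^{-1}<\infty$.

*Proof.* By optimality of the Kalman filter and Theorem 1, each of the first two statements is equivalent to boundedness of $N^{-1}\sum_{k\le N}\mathbb E\operatorname{tr}P_k$.

By the variational form of the Riccati equation, $v^\top P_k^{-1}v$ is the minimum of $\sum_{l<k}(\gamma^{-2}\|v_{l+1}-v_l\|^2+v_l^\top F_lv_l)$ over paths from $v_0=0$ to $v_k=v$. Hence $\lambda_k\|P_k\|$ lies between $\min\{1,\gamma^2\}$ and $\max\{1,\gamma^2\}$. ∎

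**Remark 2.** The sums in (19) cannot be replaced by single terms. Suppose all regressors vanish until a large time $k_0$, and then sensor 1 alone observes each coordinate once. After $m$ steps, $\operatorname{tr}P_k$ is bounded independently of $k_0$. Sensor 2 has received only a bounded number of informative bits, so its error is still at least $c\gamma^2k_0$.

**Remark 3.** The graph enters only through the broadcast procedure. Theorem 1 therefore also holds, with $H\tau$ in place of $\tau$, for switching graphs whose union over any $H$ consecutive transmission times is strongly connected. Here $H$ must be known, and missing bits are read as 0.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

In Steps 1–4, assume $\varepsilon\le\varepsilon_0$ and put $J_N=\lfloor N/B\rfloor$. All sensors have the same output, which we denote by $\hat\xi_k$. By (3), it suffices to bound the cumulative excess by $C\varepsilon\sum_{k\le N}\operatorname{tr}P_k$.

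**Step 1: Blocks that are not late.** Let $J\ge3$, $j=J-2$, $p=p_j$ and $k_0=(j+1)B$. We show that

$$\sum_{k\in I_J}\mathbb E\big[\|\hat\xi_k-\xi_k^c\|^2;\ J\text{ not late}\big]\le C\varepsilon Bp(1+A_j). \tag{20}$$

If $p>\gamma L$, the output is $z_{j+1}$. By (16) and (17), each summand is at most $C(\varepsilon p+qA_j)$. In this case $q=\gamma\delta\le C\varepsilon\gamma L\le C\varepsilon p$, which proves (20).

Now let $p\le\gamma L$. By (6),

$$Bp\le\delta L\le C\sqrt\varepsilon. \tag{21}$$

For the analysis, define stream $j$ by (5) and (8) whether or not $j$ is punctual. We may then drop the event in (20).

For $k_0\le k\le k_0+2B$, write $w_{k,i}=M_{k,i}+b_{k,i}$, where

$$M_{k,i}=\Pi_j\sum_{l=k_0}^{k-1}x_{l,i}d_{l,i},\qquad b_{k,i}=\Pi_j\sum_{l=k_0}^{k-1}x_{l,i}x_{l,i}^\top(\xi_l-z_j).$$

Lemma 3 gives $\mathbb E\|\xi_l-z_j\|^2\le Cp$ in this range. Hence

$$\mathbb E\|b_{k,i}\|^2\le C(Bp)^2p\le C\varepsilon p. \tag{22}$$

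By (2),

$$\xi_k^c-\xi_{k_0}^c-\sum_iM_{k,i}=\sum_{l=k_0}^{k-1}(P_l^+-\Pi_j)\sum_ix_{l,i}d_{l,i}+\sum_{l=k_0}^{k-1}P_l^+F_l(\xi_l-\xi_l^c).$$

For $jB\le l\le(j+3)B$, we have $\|P_l\|\le Cp$ and $\|P_l-P_l^+\|\le n\|P_l\|^2$. With (15), this gives $\|P_l^+-\Pi_j\|\le C(\delta p+q+Bp^2)$. The first sum on the right has independent terms, so its second moment is at most

$$CB(\delta^2p^2+q^2+B^2p^4)\le Cp\big(\delta^2Bp+\delta^2+(Bp)^3\big)\le C\varepsilon p.$$

The second sum has second moment at most $C(Bp)^2p$. Therefore

$$\mathbb E\Big\|\xi_k^c-\xi_{k_0}^c-\sum_iM_{k,i}\Big\|^2\le C\varepsilon p. \tag{23}$$

Fix a sensor $i$ and a coordinate. Let $V_t$ be the variance of the increment of that coordinate of $M_{k,i}$ over slot $t$, for $0\le t<4L$. Then $V_t\le sp^2$. By (23) and (17),

$$\sum_tV_t\le\mathbb E\Big\|\sum_{i'}M_{k_0+2B,i'}\Big\|^2\le C(\varepsilon p+qA_j).$$

Apply Lemma 1 with $\Delta^2=\varepsilon p$, using (22). Within a slot, the coordinate moves with variance at most $V_t\le\Delta^2+V_t^2/\Delta^2$. So its mean-square distance from the modulator state, summed over the $2B$ steps, is at most

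$$CB\varepsilon p+Cs\,\frac{sp^2}{\varepsilon p}(\varepsilon p+qA_j)\le C\varepsilon Bp(1+A_j).$$

The last inequality uses $s^2p\le\gamma s\cdot sL\le C\varepsilon B$ and $s^2q=(\gamma s)^2B\le C\varepsilon^2B$.

Sum over sensors and coordinates. Combining the result with (23), and with (16) for $z_{j+1}$, proves (20).

**Step 2: Message lengths.** Put $\Gamma_j=\Pi_j-K_j$, so that $\|\Gamma_j\|\le q\alpha_j$. From (7),

$$\hat H_j=\Gamma_j+\Gamma_jK_j^{-1}\Gamma_j.$$

By (9) and (6), $\|K_j^{-1}\|\le2/q+nB\le3/q$. Hence

$$\|H_{j,i}\|\le\|\hat H_j\|\le3q(1+\alpha_j)^2. \tag{24}$$

Let $\chi_j\in\mathbb R^{nm}$ be the vector formed by stacking

$$\chi_{j,i}=\frac{\Pi_j(S_{j,i}e_j+\nu_{j,i})}{\sqrt q\,(1+\alpha_j)^2},\qquad i=1,\dots,n.$$

Then $\Pi_jg_{j,i}=\sqrt q(1+\alpha_j)^2\chi_{j,i}+H_{j,i}\Pi_j^{-1}\tilde r_j$. By (11) and (24), every integer sent for block $j$ has size at most $C\varepsilon^{-1}(1+\alpha_j)^2(1+\|\chi_j\|)$. So the number $\ell_j$ of frames used for that block satisfies

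$$0\le\ell_j-1\le\frac CL\Big[\ln\frac1\varepsilon+\ln(1+\alpha_j)+\ln(1+\|\chi_j\|^2)\Big]. \tag{25}$$

By (10), $\chi_j$ is a linear function of $U'$. Evaluate the same function at $U$ under the reference law. It then depends only on the innovations of block $j$, so the values for different $j$ are independent. The numerator of its $i$th part has covariance at most

$$H_{j,i}\Pi_j^{-1}H_{j,i}+H_{j,i}\le12q(1+\alpha_j)^4I.$$

For $1\le a<J$ and $\chi=(\chi_l)_{a\le l<J}$, inequality (14) therefore gives $\mathbb E\exp(b^\top\chi)\le\exp(12n\|b\|^2)$. Averaging over $b\sim N(0,I/(48n))$ yields

$$\mathbb E\exp\big(\|\chi\|^2/(96n)\big)\le2^{nm(J-a)/2}.$$

By Markov's inequality, the event $\Omega_{a,J}=\{\sum_{a\le l<J}\|\chi_l\|^2\ge(J-a)/\varepsilon\}$ satisfies

$$\mathbb P(\Omega_{a,J})\le e^{-c(J-a)/\varepsilon}. \tag{26}$$

**Step 3: Late blocks.** Let $f_jB$ be the time at which $z_{j+1}$ becomes known. Then $f_0=0$ and

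$$f_j=\max\{f_{j-1},j+1\}+\frac{\ell_j}2=\max_{1\le a\le j}\Big(a+1+\frac12\sum_{l=a}^j\ell_l\Big).$$

Suppose block $J$ is late, and let $z_{j^*}$ be its output. Then $j^*\le J-1$ and $f_{j^*}>J$. There are two cases.

- If $j^*\le J-2$, some $a\le j^*$ satisfies $\sum_{l=a}^{j^*}(\ell_l-1)>J-a-1$.
- If $j^*=J-1$, then $J-2$ is not punctual, so $f_{J-3}>J-1$. Some $a\le J-3$ then satisfies $\sum_{l=a}^{J-3}(\ell_l-1)>J-a-2$.

In both cases there is $a\le j^*$ with

$$\sum_{a\le l<J}(\ell_l-1)\ge(J-a)/3. \tag{27}$$

Call $a<J$ *heavy for $J$* if $\sum_{a\le l<J}\alpha_l\ge(J-a)/\varepsilon$. This is a deterministic property. If $a$ is not heavy and $\Omega_{a,J}$ does not occur, then (25) and Jensen's inequality bound the left side of (27) by $C\varepsilon^{1/4}\ln(1/\varepsilon)(J-a)$. For small $\varepsilon_0$ this contradicts (27). So either $a$ is heavy for $J$ or $\Omega_{a,J}$ occurs.

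For $k\in I_J$, put $Y_a=\max_{a\le j\le J}\|\xi_k-z_j\|^2$. We claim that

$$\mathbb EY_a^2\le C\big(p_a+(J-a)q\big)^2. \tag{28}$$

We use the following case of Móricz's inequality [15]. If $u_l\ge0$ and real random variables $X_a,\dots,X_J$ satisfy $\mathbb E(X_{j'}-X_j)^4\le(\sum_{j\le l<j'}u_l)^2$ for all $j<j'$, then

$$\mathbb E\max_j(X_j-X_a)^4\le C\Big(\sum_{a\le l<J}u_l\Big)^2.$$

Since $\bar e_j=\theta_j-\bar z_j$, we have $\mathbb E_0\|\bar e_{j'}-\bar e_j\|^2\le2q\sum_{j\le l<j'}(m+\alpha_l)$. By (10) and Lemma 2, Móricz's inequality applies to each coordinate of $e_j$, with $u_l=Cq(m+\alpha_l)$. Also $\mathbb E\|e_a\|^4\le Cp_a^2$, and (12) gives

$$q\sum_{a\le l<J}\alpha_l\le p_a+mq(J-a). \tag{29}$$

Now $\xi_k-z_j=(\xi_k-\theta_j)+e_j+\tilde r_j$. Doob's inequality controls the first term and (11) controls the last. This proves (28).

Let $\mathcal J$ be the set of $J\le J_N$ that have a heavy index, and let $a(J)$ be the smallest such index. For a heavy $a$, (29) implies

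$$(J-a)q\le2\varepsilon p_a. \tag{30}$$

Lateness and the output are determined by the data before time $k$ and the protocol's random numbers. So (3) remains valid when all terms are restricted to the late event. Using (26), (28), (30) and the Cauchy–Schwarz inequality, we get for $k\in I_J$ and $J\le J_N$

$$\begin{aligned}\mathbb E\big[\|\hat\xi_k-\xi_k^c\|^2;J\text{ late}\big]&\le\mathbb E\big[\|z_{j^*}-\xi_k\|^2;J\text{ late}\big]\\&\le Cp_{a(J)}\mathbf 1_{\{J\in\mathcal J\}}+C\sum_{a<J}\big(p_a+(J-a)q\big)e^{-c(J-a)/\varepsilon}.\end{aligned} \tag{31}$$

Since $q\le p_a$, the last term summed over $J\le J_N$ is at most $C\varepsilon\sum_{a\le J_N}p_a$.

For the first term, fix $u>0$ and put $\alpha_l^u=\alpha_l\mathbf 1_{\{p_l>u/2\}}$. Suppose $J\in\mathcal J$, $a=a(J)$ and $p_a>u$. Then

$$\sum_{a\le l<J}\alpha_l^u\ge\frac{J-a}{4\varepsilon}. \tag{32}$$

If $p_l>p_a/2$ throughout $[a,J)$, this follows from heaviness. Otherwise, by (12), the $\alpha_l$ before the first index with $p_l\le p_a/2$ sum to at least $p_a/(2q)$, and (30) gives (32).

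Now consider $\{J\in\mathcal J:p_{a(J)}>u\}$. Select its largest element $J$, discard the elements in $(a(J),J]$, and repeat. The selected intervals $[a(J),J)$ are disjoint. By (32), the set has at most $4\varepsilon\sum_{l\le J_N}\alpha_l^u$ elements. Integrating over $u$ and using Lemma 4 gives

$$\sum_{J\in\mathcal J}p_{a(J)}\le8\varepsilon\sum_{l\le J_N}p_l\alpha_l\le C\varepsilon\sum_{l\le J_N}p_l.$$

Thus the late blocks contribute at most $C\varepsilon B\sum_{j\le J_N}p_j$ to the cumulative excess.

**Step 4: Summation.** For $k<3B$ the output is zero, and the excess is

$$\mathbb E\|\xi_k^c\|^2=\sum_{l<k}\operatorname{tr}(P_l-P_l^+)\le nk(\gamma^2k)^2\le9n\delta^2\gamma^2k.$$

Since $\operatorname{tr}P_k=m\gamma^2k-\mathbb E\|\xi_k^c\|^2$, this is at most $C\varepsilon\operatorname{tr}P_k$.

By (20), Step 3 and Lemma 4, the blocks $3\le J\le J_N$ contribute at most

$$C\varepsilon B\sum_{j\le J_N}p_j(1+A_j)\le C\varepsilon\sum_{k\le N}\operatorname{tr}P_k.$$

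This proves (19) for $\varepsilon\le\varepsilon_0$.

**Step 5: Low bit rates.** Let $\varepsilon>\varepsilon_0$ and $\sigma=\varepsilon/\varepsilon_0$. Apply the case just proved to the model with added noise, and then apply Lemma 5:

$$\sum_{k\le N}\mathbb E\|\hat\xi_k-\xi_k\|^2\le(1+C\varepsilon_0)\sum_{k\le N}\operatorname{tr}P_k(\sigma)\le\frac{1+C\varepsilon_0}{\varepsilon_0}\,\varepsilon\sum_{k\le N}\operatorname{tr}P_k.$$

Since $\varepsilon_0$ depends only on $n$ and $m$, (19) holds in this case too. Finally, take the expectation over the regressors. ∎

### 5.2 Proof of Theorem 2

We use the Gaussian rate–distortion bound in the following form. Let $Z$ be a centered Gaussian vector independent of a $\sigma$-algebra $\mathcal G$. Let $\hat Z$ be determined by $\mathcal G$ and a message whose entropy given $\mathcal G$ is at most $b$ bits. Each coordinate of $Z$ has mutual information at most $b$ with its estimate, so

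$$\mathbb E\|Z-\hat Z\|^2\ge4^{-b}\,\mathbb E\|Z\|^2. \tag{33}$$

Fix a window length $T\le\tau$. Let $b_{k,i}$ be the entropy of the symbols received by sensor $i$ in $[k-T,k)$, given its earlier symbols and all the protocol's random numbers. The chain rule, applied in each residue class modulo $T$, gives

$$\sum_{k=T}^Nb_{k,i}\le Tn(N/\tau+1)\le n(N+T). \tag{34}$$

**(a)** Take $T=\min\{\tau,\lceil1/(2n\kappa\gamma)\rceil\}$. Let $\mathcal G$ be generated by the protocol's random numbers, the whole path $\xi$, all observation noises before time $k-T$, and all noises of sensor $i$. By (2), $\xi_k^c$ is a $\mathcal G$-measurable vector plus

$$Z_{k,i}=\sum_{l=k-T}^{k-1}\sum_{i'\ne i}\Phi_{k,l}P_l^+x_{l,i'}d_{l,i'},$$

where $\Phi_{k,l}=(I-P_{k-1}^+F_{k-1})\cdots(I-P_{l+1}^+F_{l+1})$.

This product has at most $T-1$ factors, and $\|P_l^+F_l\|\le n\kappa\gamma$. Its singular values therefore lie in $[1/2,2]$. Hence $v_{k,i}=\mathbb E\|Z_{k,i}\|^2$ satisfies

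$$v_{k,i}\le4n\kappa^2\gamma^2T,\qquad \sum_iv_{k,i}\ge\frac14\sum_{l=k-T}^{k-1}\operatorname{tr}(P_l^+F_lP_l^+).$$

Moreover,

$$P_l-P_l^+=P_l^+(F_l+F_lP_lF_l)P_l^+\le(1+n\kappa)P_l^+F_lP_l^+.$$

Since $P_l$ is bounded, the long-run average of $\operatorname{tr}(P_l-P_l^+)$ is $m\gamma^2$. So the lower long-run average of $\sum_iv_{k,i}$ is at least $m\gamma^2T/(4+4n\kappa)$.

By (34), the times with $b_{k,i}>b$ have upper density at most $n/b$. In view of the upper bound on $v_{k,i}$, we can choose $b=b(n,\kappa)$ so that removing these pairs $(k,i)$ costs at most half of the preceding lower bound. For each remaining pair, (33) shows that the excess is at least $4^{-b}v_{k,i}$. Since $\gamma^2T\ge\min\{\gamma^2\tau,\gamma/(2n\kappa)\}$, part (a) follows.

**(b)** Let sensor 1 cycle through the $m$ coordinate vectors, and let all other regressors be zero. The scalar Riccati equation gives

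$$\operatorname{tr}P_k\le m(\sqrt m\,\gamma+m\gamma^2)\le2m^2\gamma.$$

By (a), the limit inferior in (b) is at least $1+c\min\{\gamma\tau,1\}$.

Next apply (33) at sensor 2, with $T=\tau$ and $Z=\xi_k-\xi_{k-\tau}$. Here $\mathcal G$ is generated by the protocol's random numbers, all observation noises, and the path $\xi$ up to time $k-\tau$. By (34) and Jensen's inequality, the lower long-run average error of sensor 2 is at least $4^{-n}m\gamma^2\tau$. So the limit inferior is also at least $c\gamma\tau$.

The larger of these two bounds is at least $1+c\gamma\tau$, after reducing $c$. ∎

## 6 Two examples

Both examples have $n=m=2$ and $\gamma\le1$, and both are evaluated analytically.

**Long outages.** Let sensor $i$ observe coordinate $i$, except that both regressors vanish for $2^l\le k<2^l+2^{al}$, $l\ge1$. Here $0<a<1$. The cooperative excitation condition of [1] fails for every window length.

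Let $G_k$ be the time elapsed since the last nonzero regressor before $k$. Then $\gamma^2G_kI\le P_k\le(1+\gamma^2G_k)I$, and $\sum_{k\le N}G_k$ has order $N+N^{2a}$. For $a\le1/2$, Algorithm 1 therefore has bounded time-averaged error at every bit rate $1/\tau$. For $a>1/2$, no causal estimator does.

**Nearly collinear sensors.** Let $x_{k,1}=(1,0)^\top$ and $x_{k,2}=(\cos\psi,\sin\psi)^\top$, with $0<\psi\le1$. The eigenvalues of $F_k$ are $1\pm\cos\psi$. The steady-state centralized error thus has order $\gamma/\psi$, while neither sensor can track alone.

The excitation level has order $\psi^2$, so the bound of [1] is at best of order $\gamma/\psi^2$. Algorithm 1 attains the centralized error up to the factor $1+C\gamma\tau$, at the same bit rate for every $\psi$.

## 7 Concluding remarks

For a Gaussian random walk observed through bounded exogenous regressors, with $\gamma\le1$, the worst-case cost of sending one bit per link every $\tau$ steps is a factor $1+\Theta(\gamma\tau)$ in cumulative mean-square error. Excitation determines how well the centralized filter performs, but it has no role in this guarantee.

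We have not optimized the dependence of the constants on $n$ and $m$. Lemmas 2 and 3 use the independence of the regressors from the noise and the drift. Whether (19) can be achieved for feedback-dependent regressors remains open.
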